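# The Memory Cost of Exponentially Consistent Outlier Hypothesis Testing for Continuous Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a one-pass test needs to identify the outliers among a fixed number $M$ of continuous sequences of length $n$ with unknown densities. The test carries one of $W$ states from one time to the next and may consult a clock. When the number $s$ of outliers is known, we prove three results.

1. If both Kullback–Leibler divergences are finite and $W/\log n\to\infty$, the best error probability is $\exp(-\Theta(\min\{n,\sqrt{nW}\}))$.
2. Distribution-free exponential consistency is possible if and only if $W=\Omega(n)$.
3. If $s\ge2$ and the Bhattacharyya distance $B$ is below an explicit threshold of order $\log M$, then any $W$ with $W/n\to\infty$ lets a distribution-free test attain the exponent $2B$. This is the optimal exponent with known densities and unlimited memory. The condition $W/n\to\infty$ is necessary if the densities are mutually absolutely continuous and the law of their log-likelihood ratio has an absolutely continuous component.

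When the number of outliers is unknown and the divergences are finite, the logarithms of the false alarm and false reject probabilities have product $O(nW)$. For $W$ at least of order $\log n$, this tradeoff is attained on pairs separated by a given quantizer.

## I. Introduction

In outlier hypothesis testing (OHT), one observes $M$ sequences. Most are drawn i.i.d. from a nominal density $f_{\rm N}$, a minority are drawn from an anomalous density $f_{\rm A}$, and the task is to find the minority without knowing either density. In applications such as network monitoring, the observations arrive over time and may be too numerous to store.

For finite alphabets, Li, Nitinawarat and Veeravalli [1] showed that the optimal error exponent with known distributions is $2B$, twice the Bhattacharyya distance. Their distribution-free test approaches $2B$ as $M\to\infty$, and they proved that no test attains it for all pairs when there is one outlier among three sequences. Geiger et al. [2] studied simpler tests for growing $M$. For continuous sequences, Zou et al. [3] and Zhu and Zhou [4] obtained exponential consistency using the maximum mean discrepancy (MMD). To avoid exhaustive search, Bu, Zou and Veeravalli [5] introduced clustering tests, which Zhu and Zhou [6] extended to continuous sequences.

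These results compare particular tests. They do not show how much performance must be lost when complexity is limited. Moreover, the MMD statistics in [6] are computed from all $Mn$ stored samples, and tests based on empirical distributions keep a counter for every sequence and symbol. We take memory as the measure of complexity and ask what is needed for exponential consistency and for the optimal exponent.

Finite-memory testing goes back to Cover [7] and Hellman and Cover [8]; see the survey [9]. The closest converse is due to Tay, Tsitsiklis and Win [10]. For two known distributions and a fixed memory size, they proved that the error decays subexponentially, and with finite divergences no faster than $\exp(-cn^d)$ for every $d>1/2$. Work on the coin problem [11] and on planted structures [12] concerns weak signals or high dimension at constant error probability. Wang [13] gave tight bounds for deterministic approximate counting on worst-case inputs. A square-root phenomenon and a potential that sums over thresholds, both of which have counterparts below, appear there.

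When the number of outliers is known, we show that the transition from exponent zero to the optimal exponent occurs at $\log_2n$ bits. With $\log_2n-\omega(1)$ bits, the exponent is zero for every mutually absolutely continuous pair, even if the pair is known. With $\log_2 n+\omega(1)$ bits, a distribution-free test attains exactly $2B$, provided that $s\ge2$ and $B$ satisfies condition (4) below. To our knowledge, attaining $2B$ at finite $M$ with both densities unknown had not been established even with unlimited memory. For regular pairs, such as Gaussian shifts, the additive $\omega(1)$ is necessary. Below the transition, we find the order of the logarithm of the error probability, assuming finite divergences and $\omega(\log n)$ states.

When the number of outliers is unknown, we obtain a product law for false alarms and false rejects. We also show that $\log_2n+\omega(1)$ bits attain, within a factor $1-O(1/M)$, the best worst-case exponent at a fixed separation.

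## II. Basics

### Notation

Logarithms are natural unless indicated, $[M]=\{1,\dots,M\}$, and $x_+=\max\{x,0\}$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$. The number $M\ge3$ is fixed throughout. The positive constants $c,C$ may change from line to line and never depend on $n$ or on the memory size.

### A. Problem Formulation

Under hypothesis $\mathrm H_{\mathcal B}$, the sequences indexed by $\mathcal B\subset[M]$ have density $f_{\rm A}$ on $\mathbb R$ and the others have density $f_{\rm N}$. All observations are independent. At time $t\in[n]$, the test receives the column $\mathbf Y_t\in\mathbb R^M$ containing the $t$-th observation of each sequence.

A *test with $W$ states* starts in a fixed state $\sigma_0\in[W]$. At time $t$, it computes $\sigma_t\in[W]$ from $(\sigma_{t-1},\mathbf Y_t)$, and it decides from $\sigma_n$. The update may depend on $t$ and $n$ and may use fresh randomness. Thus we charge only for the $\log_2W$ bits carried between times. A sequence $\Phi=(\Phi_n)$ of tests is *distribution-free* if it does not depend on $(f_{\rm N},f_{\rm A})$. We write $K$ for the number of hypotheses.

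#### 1) Case of Known Number of Outliers

Here $|\mathcal B|=s$ for a given $1\le s<M/2$. The misclassification probability and its exponent are
$$
\beta_n=\max_{\mathcal B}\mathbb P_{\mathcal B}\{\Phi_n\ne \mathrm H_{\mathcal B}\},\qquad \mathrm E(\Phi)=\liminf_{n\to\infty}-\frac1n\log\beta_n .
$$
Both depend on the pair of densities. The test is exponentially consistent for that pair if $\mathrm E(\Phi)>0$.

#### 2) Case of Unknown Number of Outliers

Here $1\le|\mathcal B|\le T$ for a given $T<M/2$, and an additional hypothesis $\mathrm H_{\rm r}$ states that there is no outlier. The misclassification, false reject and false alarm probabilities are
$$
\beta_{\mathcal B}=\mathbb P_{\mathcal B}\{\Phi_n\notin\{\mathrm H_{\mathcal B},\mathrm H_{\rm r}\}\},\quad
\zeta_{\mathcal B}=\mathbb P_{\mathcal B}\{\Phi_n=\mathrm H_{\rm r}\},\quad
\mathrm P_{\rm FA}=\mathbb P_{\rm r}\{\Phi_n\ne\mathrm H_{\rm r}\}.
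$$
Their exponents are defined as above.

### B. Bhattacharyya Distance

For densities or probability mass functions (pmfs) $f,g$, define
$$
\angle(f,g)=\arccos\int\sqrt{fg},\qquad \psi(x)=-\log\cos x,\qquad B(f,g)=\psi(\angle(f,g)).
$$
The angle is a metric with values in $[0,\pi/2]$. We abbreviate $\theta=\angle(f_{\rm N},f_{\rm A})$ and $B=\psi(\theta)$. For $p,q>0$, let
$$
G_{p,q}(\theta)=\min_{0\le t\le\theta}\{p\,\psi(\theta-t)+q\,\psi(t)\}.
$$
This function is continuous and bounded on $[0,\pi/2]$, and it is positive for $\theta>0$. By the triangle inequality, every $g$ satisfies
$$
pB(f_{\rm A},g)+qB(f_{\rm N},g)\ge G_{p,q}(\theta). \tag{1}
$$

Two hypotheses that differ by exchanging an outlier with a nominal sequence have Chernoff information $2B$. Hence every test satisfies $-\log\beta_n\le 2Bn+o(n)$.

Our converses use the following conditions on a pair $f_{\rm N}\neq f_{\rm A}$.

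- **(A1)** The densities are mutually absolutely continuous.
- **(A2)** Both $D(f_{\rm N}\|f_{\rm A})$ and $D(f_{\rm A}\|f_{\rm N})$ are finite.
- **(A3)** Condition (A1) holds, and for $Y\sim f_{\rm N}$ the law of $\log(f_{\rm A}(Y)/f_{\rm N}(Y))$ has a nonzero absolutely continuous component.

Any two distinct Gaussian densities satisfy all three.

## III. Main Results

### A. Main Results for the Known Number of Outliers

#### 1) Test Design and Asymptotic Intuition

Fix a partition of $\mathbb R$ into $k$ cells. A *model* $(\mathrm H,P)$ consists of a hypothesis and a tuple $P=(P_1,\dots,P_M)$ of cell pmfs that can occur under it. Take a family of models and assign each a target exponent $e(\mathrm H,P)\in[0,e_{\max}]$. We call the targets *compatible* if
$$
e(\mathrm H,P)+e(\mathrm H',P')\le2\sum_{i=1}^MB(P_i,P_i')\qquad\text{whenever }\mathrm H\ne\mathrm H'. \tag{2}
$$

**Algorithm 1: Counter test.** The inputs are a partition, compatible targets and a block length $b$.

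1. Choose any hypothesis as the leader, and set $w=0$.
2. For each complete block of $b$ columns:
   - Form the empirical cell pmfs $Q_1,\dots,Q_M$ of the block.
   - Give each hypothesis the score $V_{\mathrm H}=\sup_P\{e(\mathrm H,P)-\sum_iD(Q_i\|P_i)\}$, where the supremum is over its models.
   - If some $\mathrm H$ has $V_{\mathrm H}>0$, put $v=\lfloor bV_{\mathrm H}\rfloor$. Add $v$ to $w$ if $\mathrm H$ is the leader, and subtract $v$ otherwise. If now $w<0$, make $\mathrm H$ the leader and replace $w$ by $-w$.
   - Erase the counts of the block.
3. Return the leader.

The update is a weighted form of the Boyer–Moore majority vote [14], and the score has the competitive minimax form of Feder and Merhav [15]. The useful property of this combination is that (2) forces $V_{\mathrm H}+V_{\mathrm H'}\le0$. A wrong vote therefore weighs no more than the amount by which the true hypothesis's score is negative. We can charge every wrong vote to the true hypothesis, so separate totals for the competitors are unnecessary.

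We assign to a model whose two pmfs are at angle $\theta$ the target
$$
E^*(\theta)=\begin{cases}G_{2,M-2}(\theta),&s=1,\\[2pt]
\min\{2\psi(\theta),\ \tfrac12\log((s-1)(M-s-1)),\ G_{2s,M-2s}(\theta)\},&s\ge2.\end{cases} \tag{3}
$$
Appendix B shows that these targets are compatible.

If there are too few states to count to $n$, we repeat a shorter test and combine its answers by classical AND–OR amplification [16].

**Algorithm 2: Unanimity test.** The inputs are a base test and positive integers $a,a'$.

1. Store a default answer, namely $\mathrm H_{\rm r}$ if that hypothesis is present.
2. Run the base test on successive fresh samples, in $a'$ groups of $a$ runs.
3. Whenever all runs in a group return the same $\mathrm H_{\mathcal B}$, overwrite the stored answer with it.
4. Return the stored answer.

#### 2) Theoretical Results and Discussions

**Theorem 1.** *Let $\Phi_n$ have $W_n$ states. The tests may depend on $(f_{\rm N},f_{\rm A})$, and the constants below depend only on this pair.*

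*(i) Under (A2), there is $\Gamma<\infty$ such that, for every $n$,*
$$\beta_n\ge\tfrac12\exp\big(-\sqrt{\Gamma nW_n}\big).$$

*(ii) Under (A1), if $\liminf W_n/n=0$, then $\mathrm E(\Phi)=0$.*

*(iii) Under (A3), if $\mathrm E(\Phi)\ge2B-\delta$ for some $\delta>0$, then*
$$\liminf_{n\to\infty} W_n/n\ge c\log(1/\delta)-C.$$
*In particular, $\mathrm E(\Phi)=2B$ requires $W_n/n\to\infty$.*

**Theorem 2.** *Let a sequence $(W_n)$ be given.*

*(i) If $W_n/\log n\to\infty$, there are distribution-free tests with $W_n$ states such that, for every pair $f_{\rm N}\ne f_{\rm A}$, some $c>0$ and all large $n$,*
$$\beta_n\le\exp\big(-c\min\{n,\sqrt{nW_n}\}\big).$$

*(ii) If $W_n/n\to\infty$, there are distribution-free tests with $W_n$ states such that $\mathrm E(\Phi)\ge E^*(\theta)$ for every pair. They satisfy $\mathrm E(\Phi)=2B$ whenever*
$$
s\ge2,\qquad e^{4B}\le(s-1)(M-s-1),\qquad e^{2B}\le(s-1)(M/2-s-1). \tag{4}
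$$

*(iii) If $s=1$ and $0<\theta\le\pi/4$, no distribution-free test, whatever its memory, has exponent larger than $E^*(\theta)$ on all pairs at angle $\theta$.*

The proofs are in Appendices A and B. Together, the theorems give the following characterization.

**Corollary 1.** *A distribution-free test with $W_n$ states that is exponentially consistent for every pair $f_{\rm N}\ne f_{\rm A}$ exists if and only if $\liminf W_n/n>0$. For pairs satisfying (A2), (A3) and (4), the best performance is as follows, whether or not the densities are known.*

| Number of states | Best performance |
|---|---|
| $\log n\ll W_n\ll n$ | $-\log\beta_n=\Theta(\sqrt{nW_n})$ |
| $W_n=\Theta(n)$ | exponent strictly between $0$ and $2B$ |
| $W_n/n\to\infty$ | exponent exactly $2B$ |

In this range of memory, the sample length needed for error probability $e^{-L}$ is therefore of order $L+L^2/W$. Below the transition, each additional bit halves it, up to constants.

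For fixed $s\ge2$ and $B<\infty$, condition (4) holds for all sufficiently large $M$. Some such restriction is unavoidable. Appendix B gives two pairs with $B=\infty$ such that every distribution-free test has exponent at most $2+\log(s(M-s))$ on one of them.

The test in Theorem 2(ii) is deterministic and does not use the clock, because its block counts record the position within a block. The test in Theorem 2(i) does use the clock. The vote in Algorithm 1 is a function of one block's counts, but we do not claim that it can be computed in time polynomial in $M$.

### B. Main Results for the Unknown Number of Outliers

#### 1) Test Design and Asymptotic Intuition

With a null hypothesis, not all errors can decay exponentially for all pairs [1]. As in [6], we therefore fix a threshold $\lambda>0$. Put
$$
U(\lambda)=G_{1,M-1}(\arccos e^{-\lambda})>0 .
$$
We run Algorithm 1 with all null models and with the non-null models whose two pmfs have Bhattacharyya distance at least $\lambda$. Every model receives the target $U(\lambda)$.

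With less memory, this becomes the base test of Algorithm 2. Long groups suppress false alarms and misclassifications, while many groups suppress false rejects. The sample length constrains the product $aa'$, which suggests a product law for the errors.

#### 2) Theoretical Results and Discussions

**Theorem 3.** *(i) Assume (A2) and fix $\mathcal B$. There is $\Gamma'<\infty$ such that, for $L_1,L_2\ge0$, any test with $W$ states, $\mathrm P_{\rm FA}\le\frac12e^{-L_1}$ and $\zeta_{\mathcal B}\le\frac12e^{-L_2}$ satisfies*
$$L_1L_2\le\Gamma'nW.$$

*(ii) Fix $\lambda>0$ and a finite partition. There are $c,C>0$ with the following property. Suppose $n\ge C$, $W\ge C\log n$, $0<L_1,L_2\le cn$ and $L_1L_2\le cnW$. Then a distribution-free test with $W$ states has $\mathrm P_{\rm FA}\le e^{-L_1}$ for every $f_{\rm N}$, and has*
$$\beta_{\mathcal B}\le e^{-L_1},\qquad\zeta_{\mathcal B}\le e^{-L_2}$$
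*for every $\mathcal B$ and every pair whose cell pmfs have Bhattacharyya distance at least $\lambda$.*

*(iii) Fix $\lambda>0$ and let $W_n/n\to\infty$. There are distribution-free tests with $W_n$ states whose three exponents, for every pair with $B>\lambda$, are all at least*
$$U(\lambda)\ge\lambda-\frac{e^{2\lambda}-1}{2(M-1)} .$$
*No test, whatever its memory, guarantees a common value larger than $\lambda$ on this class.*

The proof is in Appendix C. By (ii), $O(\log\log n)$ bits suffice to make false alarms and misclassifications exponentially rare at a fixed false reject level. By (i), making false rejects exponentially rare as well requires $\log_2n-O(1)$ bits.

On these separated classes, not knowing the number of outliers thus leaves the memory threshold unchanged. For $s\ge2$ and large $M$, it lowers the worst-case exponent from $2\lambda$ to about $\lambda$, as it does with unlimited memory.

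## IV. Numerical Results

We evaluate the bounds, without simulation, on the example of [6]: $M=10$, $s=2$, $f_{\rm N}=\mathcal N(0,1)$ and $f_{\rm A}=\mathcal N(1.5,1)$.

Here $B=9/32$. Condition (4) holds because $e^{4B}\approx3.08\le7$ and $e^{2B}\approx1.76\le2$, so all of Corollary 1 applies. A distribution-free test attains the optimal exponent $2B=0.5625$ with $\log_2n+\omega(1)$ bits, and no test attains it with $\log_2n+O(1)$ bits.

For comparison, the unit-bandwidth Gaussian kernel gives $\mathrm{MMD}^2=\frac2{\sqrt3}(1-e^{-3/8})\approx0.361$. The exponent guaranteed by [6, Theorem 1] is then $\mathrm{MMD}^4/96\approx0.0014$. This is only a lower bound on the exponent of that test.

## V. Conclusion

For a fixed number of sequences and a known number of outliers, distribution-free exponential consistency requires a number of states linear in the sample length, and that number suffices. Under (4), any superlinear number gives the exponent available with known densities and unlimited memory. Under (A3), superlinear growth is also necessary.

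Several questions remain open. We have not determined the constant in the square-root law, the exact exponent when $W_n/n$ converges to a positive constant, or the largest range of $B$ on which $2B$ is attainable without knowing the densities. It would also be useful to treat growing $M$ and to constrain time and memory together.

## Appendix

### A. Proof of Theorem 1

Let $p,q$ be mutually absolutely continuous densities of one column. Let $P_t,Q_t$ be the corresponding laws of the state $\sigma_t$. They have the same support, on which we put $\ell_t(\sigma)=\log(P_t(\sigma)/Q_t(\sigma))$. We call these at most $W$ numbers the *knots* at time $t$. For $\ell\in\mathbb R$, define the weighted Bayes risk
$$
F_t(\ell)=\sum_\sigma\min\{e^{-\ell/2}P_t(\sigma),e^{\ell/2}Q_t(\sigma)\}
=\sum_\sigma\sqrt{P_t(\sigma)Q_t(\sigma)}\;e^{-|\ell-\ell_t(\sigma)|/2}. \tag{5}
$$
In particular, $F_0(\ell)=e^{-|\ell|/2}$.

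Let $\rho=\int\sqrt{pq}$, and let $Z=\log(p(\mathbf Y)/q(\mathbf Y))$ with $\mathbf Y\sim\sqrt{pq}/\rho$. A minimum of integrals is at least the integral of the minimum, and the transition probabilities sum to one. Hence every update rule satisfies
$$
F_{t+1}(\ell)\ge\sum_\sigma\int\min\{e^{-\ell/2}P_t(\sigma)p,\ e^{\ell/2}Q_t(\sigma)q\}
=\rho\,\mathbb E F_t(\ell-Z). \tag{6}
$$
If a decision between $p$ and $q$ based on $\sigma_n$ has error probabilities $\alpha$ and $\alpha'$, respectively, then
$$
F_n(\ell)\le e^{-\ell/2}\alpha+e^{\ell/2}\alpha'. \tag{7}
$$

Define $h(x)=-\log\int\min\{p,e^xq\}$ for $x\ge0$ and $h(x)=-\log\int\min\{e^{-x}p,q\}$ for $x\le0$. Then $0\le h\le h(0)<\infty$, and $h(x)\to0$ as $|x|\to\infty$. Thus
$$\Gamma_\eta=\int(h(x)-\eta)_+\,dx$$
is finite for every $\eta>0$. If both divergences between $p$ and $q$ are finite, so is $\Gamma_0$, because $h\le e^{h(0)}(1-e^{-h})$ and
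$$
\int(1-e^{-h(x)})\,dx\le\int p\,\big(\log\tfrac pq\big)_++\int q\,\big(\log\tfrac qp\big)_+<\infty .
$$

**Lemma 1.** *If $\alpha\le\frac12e^{-L_1}$ and $\alpha'\le\frac12e^{-L_2}$ with $L_1,L_2\ge0$, then for every $\eta\ge0$,*
$$L_1L_2\le\eta n(L_1+L_2)+\Gamma_\eta nW.$$

*Proof.* We have $\rho\,\mathbb Ee^{-|x-Z|/2}=e^{-|x|/2-h(x)}$. By (5) and (6),
$$
\log\frac{F_t(\ell)}{F_{t+1}(\ell)}\le\max_\sigma h(\ell-\ell_t(\sigma))\le\eta+\sum_\sigma\big(h(\ell-\ell_t(\sigma))-\eta\big)_+ .
$$
Sum over $0\le t<n$ and integrate over $\ell\in[-L_1,L_2]$. The right side is at most $\eta n(L_1+L_2)+\Gamma_\eta nW$. For the left side, (7) gives
$$
\log\frac{F_0(\ell)}{F_n(\ell)}\ge\min\{L_1,\,L_2,\,L_1+\ell,\,L_2-\ell\},
$$
and this minimum has integral $L_1L_2$. ∎

From now on, let $p,q$ correspond to two outlier sets that differ by one exchange. Deciding whether the test outputs the first set gives $\alpha,\alpha'\le\beta_n$.

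**Parts (i) and (ii).** If $\beta_n<1/2$, apply Lemma 1 with $L_1=L_2=L=-\log(2\beta_n)$. The choice $\eta=0$ proves (i). For $\eta>0$, the lemma gives $L/n\le2\eta+\sqrt{\Gamma_\eta W_n/n}$. Take a subsequence along which $W_n/n\to0$, and then let $\eta\to0$, to obtain (ii).

**Part (iii).** Here $\rho=e^{-2B}$ and $Z=X-X'$, where $X,X'$ are independent copies of $\log(f_{\rm A}/f_{\rm N})$ under the density proportional to $\sqrt{f_{\rm N}f_{\rm A}}$. Thus $Z$ is symmetric and $\mathbb Ee^{|Z|/2}\le2/\rho$.

By (A3), the law of $X$ dominates a nonzero measure with a bounded density. The convolution of that density with its reflection is continuous and positive at zero. So there are $r,\epsilon_0>0$ such that the law of $Z$ dominates $\epsilon_0$ times Lebesgue measure on $[-2r,2r]$.

Put $g_t=\rho^{-t}F_t$ and $u_t=\log g_t$. By (5), $u_t$ is $\frac12$-Lipschitz. By (6),
$$g_{t+1}(\ell)\ge\bar g_t(\ell):=\mathbb Eg_t(\ell-Z).$$
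Jensen's inequality then shows that
$$
\Delta_t(\ell):=u_{t+1}(\ell)-\mathbb Eu_t(\ell-Z)\ge0 .
$$
The next lemma shows that every gap between knots makes this inequality strict by a definite amount.

**Lemma 2.** *There is $\kappa>0$, depending only on the law of $Z$, such that every open interval $I$ with $|I|\le r$ that contains no knot at time $t+1$ satisfies $\int_I\Delta_t\ge\kappa|I|^3$.*

*Proof.* Let $\ell_0$ be the midpoint of $I$, and let $J=[\ell_0-r,\ell_0+r]$. Rescale $g_t$ and $g_{t+1}$ by a common factor so that $g_t(\ell_0)=1$. By (5), in the sense of distributions,
$$g_t''=g_t/4-\nu,$$
where $\nu$ is a nonnegative measure on the knots at time $t$. Put $\mu_0=re^{-r/2}/8$.

*Case 1: $\nu(J)\ge\mu_0$.* Let $d=g_{t+1}-\bar g_t\ge0$. On $I$ we have $g_{t+1}''=g_{t+1}/4$, so
$$
d''=d/4+\nu*\mathrm{law}(Z)\ge\epsilon_0\mu_0 .
$$
If $\ell^*$ minimizes $d$ on the closure of $I$, then $d(\ell)\ge\epsilon_0\mu_0(\ell-\ell^*)^2/2$ on $I$. The Lipschitz bound also gives $\bar g_t\le2e^{r}/\rho$ on $I$. By Jensen's inequality,
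$$\Delta_t(\ell)\ge\log\big(1+d(\ell)/\bar g_t(\ell)\big)\ge c(\ell-\ell^*)^2 .$$
The integral over $I$ is at least $c|I|^3/12$.

*Case 2: $\nu(J)<\mu_0$.* Since $g_t\ge e^{-r/2}$ on $J$,
$$
g_t(\ell_0+r)+g_t(\ell_0-r)-2=\int_J(r-|x-\ell_0|)\,g_t''(dx)\ge\frac{r^2e^{-r/2}}8 .
$$
So $u_t(\ell_0)=0$, while $u_t\ge c_1$ at one endpoint of $J$ for a constant $c_1>0$. By the Lipschitz bound, $J$ contains an interval of length $c_1/2$ on which $u_t\le c_1/4$, and another on which $u_t\ge3c_1/4$.

Fix $\ell\in I$. The law of $\ell-Z$ dominates $\epsilon_0$ times Lebesgue measure on $J$. Hence the centered variable $R=u_t(\ell-Z)-\mathbb Eu_t(\ell-Z)$ satisfies $|R|\ge c_1/4$ with probability at least $\epsilon_0c_1/2$. It follows that
$$\Delta_t(\ell)\ge\log\mathbb Ee^R=\log\big(1+\mathbb E[e^R-1-R]\big)\ge c .$$
The integral over $I$ is at least $c|I|\ge c|I|^3/r^2$. ∎

We next bound the total increase of $u_t$ that a nearly optimal test can afford. For small $|y|$, the exponential tilt of $Z$ with mean $y$ has variance at most $C$ and divergence at most $Cy^2$ from the law of $Z$. Iterate (6) for $j$ steps, change measure to the tilt with $y=(\ell-\ell')/j$, and apply Jensen's inequality and the Lipschitz bound. This gives
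$$
u_{t+j}(\ell)\ge u_t(\ell')-C(\ell-\ell')^2/j-C\sqrt j\qquad\text{whenever }|\ell-\ell'|\le cj. \tag{8}
$$

We have $u_0(0)=0$. The assumption $\mathrm E(\Phi)\ge2B-\delta$ and (7) give $u_n(0)\le(\delta+o(1))n$. Let $m=\lfloor n/3\rfloor$, fix a small $x>0$, and put $I_x=(xn,2xn)$. Apply (8) from time $0$ to $m$ and from time $2m$ to $n$. Uniformly for $\ell\in I_x$,
$$
u_{2m}(\ell)-u_m(\ell)\le(\delta+Cx^2+o(1))\,n. \tag{9}
$$

For the opposite bound, let $N_{t,x}$ be the number of knots in $I_x$ at time $t+1$. Divide $I_x$ into at most $N_{t,x}+xn/r+1$ knot-free intervals of length at most $r$. Lemma 2 and convexity give
$$\int_{I_x}\Delta_t\ge\frac{\kappa(xn)^3}{(N_{t,x}+xn/r+1)^2}.$$
An antiderivative of $u_t$ has a $\frac12$-Lipschitz derivative, and $\mathbb EZ=0$. Taylor's formula at the two endpoints of $I_x$ therefore gives
$$\Big|\int_{I_x}\big(\mathbb Eu_t(\ell-Z)-u_t(\ell)\big)\,d\ell\Big|\le\mathbb EZ^2 .$$
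Let $\bar N_x$ be the average of $N_{t,x}$ over $m\le t<2m$. Summing over these times and using convexity again,
$$
\int_{I_x}(u_{2m}-u_m)\ge m\left(\frac{\kappa(xn)^3}{(\bar N_x+xn/r+1)^2}-\mathbb EZ^2\right). \tag{10}
$$

If $x^2\ge\delta$, then (9) and (10) imply $\liminf\bar N_x/n\ge c_2-x/r$, where $c_2>0$ depends on neither $x$ nor $\delta$. This is at least $c_2/2$ for all $x$ up to a small constant $x_0$. The intervals $I_x$ with $x=2^{-j}x_0\ge\sqrt\delta$, $j\ge0$, are disjoint, so their values $\bar N_x$ sum to at most $W_n$. Hence
$$\liminf_{n\to\infty} W_n/n\ge\tfrac12c_2\log_2(x_0/\sqrt\delta),$$
which proves (iii). ∎

### B. Proof of Theorem 2

For Algorithm 1, put
$$A=K(e_{\max}+1)(b+1)^{Mk},\qquad\varepsilon=\frac{Mk\log(b+1)+1}{b}.$$
Let $\Psi=w$ if the leader is the true hypothesis, and $\Psi=-w$ otherwise.

**Lemma 3.** *Let $N$ be a positive multiple of $b$. With compatible targets, Algorithm 1 processes $N$ columns using at most $AN$ states. Under any model $(\mathrm H,P)$ in the family, the final value of $\Psi$ satisfies, for every real $y$,*
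$$\mathbb P\{\Psi\le yN\}\le\exp\big(-N(e(\mathrm H,P)-y-\varepsilon)\big).$$
*In particular, the case $y=0$ bounds the error probability.*

*Proof.* The state consists of the leader, an integer $0\le w\le Ne_{\max}$, and $Mk$ block counts. This gives the memory bound.

For pmfs $Q,P,P'$, Jensen's inequality gives $D(Q\|P)+D(Q\|P')\ge2B(P,P')$. With (2), this shows that the scores of any two distinct hypotheses have a nonpositive sum. In particular, at most one score is positive.

A vote of weight $v$ for the true hypothesis $\mathrm H$ increases $\Psi$ by exactly $v\ge bV_{\mathrm H}-1$. A vote for another hypothesis $\mathrm H'$ changes $\Psi$ by at least $-v\ge-bV_{\mathrm H'}\ge bV_{\mathrm H}$. If there is no vote, the change is $0\ge bV_{\mathrm H}$. In every block, the change is therefore at least
$$b\,e(\mathrm H,P)-1-b\sum_iD(Q_i\|P_i).$$

Each tuple of empirical pmfs has probability at most $\exp(-b\sum_iD(Q_i\|P_i))$, and there are at most $(b+1)^{Mk}$ tuples. Hence $\mathbb E\exp(b\sum_iD(Q_i\|P_i))\le(b+1)^{Mk}$. Markov's inequality over the $N/b$ independent blocks completes the proof. ∎

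**Lemma 4.** *The targets (3), assigned to all pairs of cell pmfs, are compatible. Under (4), $E^*(\theta)=2B$.*

*Proof.* We use the following inequality. If $p,q,z>0$, $z\ge1/\sqrt{pq}$ and $x,y\in[0,\pi/2]$, then
$$
(z+\sin x\sin y)\cos^px\,\cos^qy\le z. \tag{11}
$$
Indeed, the first factor is at most $z\exp(\sin x\sin y/z)$. The product of the other two is at most $\exp(-\frac12(p\sin^2x+q\sin^2y))\le\exp(-\sqrt{pq}\sin x\sin y)$.

Consider two models with nominal pmfs $f,f'$, anomalous pmfs $g,g'$, outlier sets $\mathcal B\ne\mathcal B'$, and targets $E,E'$. If $j=|\mathcal B\setminus\mathcal B'|\in[s]$, the sum in (2) equals
$$
S_j=(s-j)B(g,g')+j\big(B(g,f')+B(g',f)\big)+(M-s-j)B(f,f').
$$
Its coefficients are affine in $j$, so it suffices to treat $j=s$ and $j=1$.

For $j=s$, inequality (1) gives
$$
2S_s=\big[2sB(g,f')+(M-2s)B(f,f')\big]+\big[2sB(g',f)+(M-2s)B(f',f)\big]\ge E+E'.
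$$

For $j=1$ and $s\ge2$, write $\langle f,g\rangle=\sum\sqrt{fg}$, $x=\angle(g,g')$ and $y=\angle(f,f')$. Apply the Cauchy–Schwarz inequality to the exterior products $\sqrt g\wedge\sqrt{g'}$ and $\sqrt f\wedge\sqrt{f'}$, whose norms are $\sin x$ and $\sin y$. This yields
$$
\langle g,f'\rangle\langle g',f\rangle\le\langle g,f\rangle\langle g',f'\rangle+\sin x\sin y .
$$
Put $z=\exp(-(E+E')/2)$. The first two terms of the minimum in (3) ensure that
$$z\ge\langle g,f\rangle\langle g',f'\rangle\qquad\text{and}\qquad z\ge\big((s-1)(M-s-1)\big)^{-1/2}.$$
By (11),
$$
\exp(-S_1)\le(z+\sin x\sin y)\cos^{s-1}x\,\cos^{M-s-1}y\le z .
$$
This proves compatibility.

Now assume (4). If $x,y\ge0$ and $x+y=\theta$, then $\cos x\cos y=\cos\theta+\sin x\sin y$. Inequality (11) with $z=\cos\theta$, $p=s-1$ and $q=M/2-s-1$ gives $\cos^sx\,\cos^{M/2-s}y\le\cos\theta$. Hence $G_{2s,M-2s}(\theta)\ge2B$. By (4), the middle term in (3) is also at least $2B$. ∎

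**Part (ii).** Let $\mathcal A_j$ be the partition formed by the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the complement of $[-j,j)$. These partitions are nested and generate the Borel sets. By martingale convergence, the angle $\theta_j$ between the cell pmfs of $f_{\rm N}$ and $f_{\rm A}$ tends to $\theta$.

Choose $b_j$ so that Algorithm 1 on $\mathcal A_j$, with targets (3), has $\varepsilon\le1/j$. Let $A_j$ be its memory constant. Since $W_n/n\to\infty$, we can take $j_n\to\infty$ so slowly that $A_{j_n}n\le W_n$ for large $n$ and $b_{j_n}/n\to0$. These choices do not depend on the densities. Lemmas 3 and 4 give
$$\mathrm E(\Phi)\ge\lim_{j\to\infty}E^*(\theta_j)=E^*(\theta).$$
Under (4), this equals the upper bound $2B$.

**Part (i).** We first construct, for $N\ge2K$, a base test that uses at most $N$ columns and $N$ states. Stage $j=1,2,\dots$ runs Algorithm 1 on $\mathcal A_j$ with
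$$N_j=b_j\big\lfloor N/(2^{j+1}A_jb_j)\big\rfloor$$
fresh columns. Stages with $N_j=0$ are omitted. A stage accepts its leader if its final counter exceeds $2N_j/j$. The first accepted leader is stored in an absorbing state and returned. If none is accepted, the answer is arbitrary. The stages reuse the same memory, so at most $N/4+K\le N$ states are needed.

By Lemma 3, stage $j$ accepts a wrong leader with probability at most $e^{-N_j/j}$. If $f_{\rm N}\ne f_{\rm A}$, there is $j^*$ with $E^*(\theta_{j^*})\ge4/j^*$. That stage fails to accept the true hypothesis with probability at most $e^{-N_{j^*}/j^*}$. The error probability of the base test is therefore at most
$$2\sum_{j\le j^*}e^{-N_j/j}\le e^{-cN}$$
for large $N$, where $c>0$ depends on the pair.

Next consider Algorithm 2 with any base test whose error probability is at most $\eta$. It stores an answer and either the common output of the current group or a disagreement symbol. This multiplies the number of states by at most $(K+1)^2$. By independence of the runs,
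$$
\begin{aligned}
\mathbb P\{\text{some group is unanimous and wrong}\}&\le a'\eta^a,\\
\mathbb P\{\text{no group is unanimous and correct}\}&\le(a\eta)^{a'}.
\end{aligned} \tag{12}
$$

Take $N=\min\{n,\lfloor W_n/(K+1)^2\rfloor\}$, $a=a'=\lfloor\sqrt{n/N}\rfloor$ and $\eta=e^{-cN}$. Since $N/\log n\to\infty$, we have $a\le\eta^{-1/2}$ for large $n$. By (12),
$$\beta_n\le2\eta^{a/2}\le2\exp\big(-c\sqrt{nN}/4\big),$$
which proves (i).

**Part (iii).** For $x\in[0,\pi/2]$, let $f_x$ equal $\cos^2x$ on $[0,1)$ and $\sin^2x$ on $[1,2)$. Then $\angle(f_x,f_y)=|x-y|$. Let $t$ attain the minimum in $G_{2,M-2}(\theta)$, and take
$$(f_{\rm N},f_{\rm A})=(f_{\pi/4+t/2},\ f_{\pi/4+t/2-\theta}).$$
Obtain a second pair, also at angle $\theta$, by exchanging the two cells.

Compare $\mathrm H_{\{1\}}$ under the first pair with $\mathrm H_{\{2\}}$ under the second. Exchanging the two cells and the first two sequences interchanges these laws. Their Chernoff information therefore equals their Bhattacharyya distance, which is
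$$2\psi(\theta-t)+(M-2)\psi(t)=E^*(\theta).$$
By Chernoff's theorem, no test has a larger exponent on both pairs. ∎

**The example following Corollary 1.** Let $s\ge2$, and take densities that are constant on four unit cells. Put $x=1/s$ and $y=1/(M-s)$, and use the cell probabilities
$$
\begin{aligned}
f_{\rm A}&=(1-x,\,x,\,0,\,0),& f_{\rm N}&=(0,\,0,\,y,\,1-y),\\
f'_{\rm A}&=(1-x,\,0,\,x,\,0),& f'_{\rm N}&=(0,\,y,\,0,\,1-y).
\end{aligned}
$$
Both pairs have $B=\infty$. Let $\mathcal B,\mathcal B'$ differ by one exchange. Consider the columns in which $\mathcal B\cap\mathcal B'$, $\mathcal B\setminus\mathcal B'$, $\mathcal B'\setminus\mathcal B$ and the remaining indices fall in cells $1,2,3,4$, respectively.

On this set of unit volume, $\mathrm H_{\mathcal B}$ under the first pair and $\mathrm H_{\mathcal B'}$ under the second have the same density
$$xy(1-x)^{s-1}(1-y)^{M-s-1}\ge xy/e^2.$$
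The two error probabilities of any test thus sum to at least $(xy/e^2)^n$. One of its two exponents is at most $2+\log(s(M-s))$.

### C. Proof of Theorem 3

**Part (i).** Apply Lemma 1 with $\eta=0$ to the column densities under $\mathrm H_{\rm r}$ and $\mathrm H_{\mathcal B}$, deciding according to whether the test outputs $\mathrm H_{\rm r}$.

**Compatibility of the targets.** Put $\theta_\lambda=\arccos e^{-\lambda}$. Consider two models with different outlier sets, treating the null set as empty. Their symmetric difference has size $1\le j\le M-1$.

Let $t$ be the minimum of $\theta_\lambda$, the angle between the nominal pmfs and, if both models are non-null, the angle between the anomalous pmfs. Each of the $M-j$ agreeing positions contributes at least $\psi(t)$ to the sum in (2). By the triangle inequality, each of the other $j$ positions contributes at least $\psi(\theta_\lambda-t)$. The resulting bound is affine in $j$, and $G_{p,q}=G_{q,p}$. Hence
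$$j\psi(\theta_\lambda-t)+(M-j)\psi(t)\ge U(\lambda),$$
which proves (2).

**Part (ii).** Write $U=U(\lambda)$, and choose $b$ so that $\varepsilon\le U/2$. Let $N$ be the largest multiple of $b$ with $N\le n/2$ and $(K+1)^2AN\le W$. By Lemma 3, Algorithm 1 on $N$ columns has error probability at most $\eta=e^{-UN/2}$ under every model in the family. If the constant $C$ in the theorem is large enough, then $N\ge c_0\min\{n,W\}$ for a constant $c_0>0$, and $n\eta^{1/2}\le1$.

Run Algorithm 2 with $a=\lceil4L_1/(UN)\rceil$ and $a'=\lceil4L_2/(UN)\rceil$. If the constant $c$ in the theorem is small enough, the number of columns used is
$$
aa'N\le N+\frac{4(L_1+L_2)}U+\frac{16L_1L_2}{U^2N}\le n .
$$
A false alarm or a misclassification requires a group that is unanimous and wrong. By (12), this has probability at most $n\eta^a\le\eta^{a/2}\le e^{-L_1}$. A false reject requires that no group be unanimous and correct. This has probability at most $(n\eta)^{a'}\le\eta^{a'/2}\le e^{-L_2}$.

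**Part (iii).** Use slowly refining partitions as in the proof of Theorem 2(ii), now with the constant target $U(\lambda)$. If $B>\lambda$, the quantized model belongs to the family for all large $n$, and null models always belong to it. Lemma 3 gives the exponent $U(\lambda)$ for all three errors.

By convexity, $\psi(\theta_\lambda-t)\ge\lambda-t\tan\theta_\lambda$. Also $\psi(t)\ge t^2/2$. Minimizing over $t$ gives
$$U(\lambda)\ge\lambda-\frac{\tan^2\theta_\lambda}{2(M-1)}=\lambda-\frac{e^{2\lambda}-1}{2(M-1)}.$$

Finally, for two Gaussian densities with equal variance, the Chernoff information between $\mathrm H_{\rm r}$ and $\mathrm H_{\{1\}}$ equals $B$. The false alarm and false reject exponents therefore cannot both exceed $B$. Letting $B$ decrease to $\lambda$ proves the last assertion. ∎
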